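\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bC}{\mathbb{C}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\N}{\mathrm{N}}
\newcommand{\p}{\mathsf{p}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bh}{\mathbf{h}}
\DeclareMathOperator{\re}{Re}

\title{Adaptive Online Gaussian Process Regression:\\
An Elementary Proof via Taylor Expansion}
\author{Claude}
\date{Autonomous unpublished manuscript}

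\begin{document}
\maketitle

\begin{abstract}
Jun and Ohn showed that aggregating Gaussian process experts over dyadic bandwidths attains, up to logarithms, the minimax predictive Kullback--Leibler risk for a regression function of unknown H\"older smoothness. Their proof imports a prior concentration theorem that rests on Gaussian small ball estimates, metric entropy and Whitney's extension theorem. We give a self-contained proof of about two pages that needs none of these. The marginal likelihood of an expert consists of a determinant and a quadratic form. We bound the first by expanding the exponential function on small cubes, and the second by averaging Taylor polynomials of the regression function over a complex Gaussian shift. The argument covers every dimension, smoothness level and design distribution.
\end{abstract}

\section{Introduction}

A Gaussian process (GP) prior predicts well when its bandwidth suits the smoothness of the regression function, which an online learner seldom knows. \citet{jun2026} therefore run several Bayesian learners side by side and weight them by past performance. They point out that the regret inequalities behind this scheme are established tools, and they place their contribution in the statistical consequences. We take as their main theorem the one titled \emph{Adaptive convergence rate of aggregated GP}. It says that a mixture of $\lceil\log_2T\rceil$ squared exponential GPs has average predictive Kullback--Leibler (KL) risk at most of order
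\begin{equation}\label{eq:target}
T^{-2\beta/(2\beta+d)}\log^{1+d}T
\end{equation}
over $T$ rounds, whenever the truth is $\beta$-H\"older on $[0,1]^d$.

The difficulty lies in the risk of a single expert. Jun and Ohn reduce it to the prior mass of a small ball around the truth, and quote a bound on that mass from \citet{van2009}. The proof of that bound has two branches. One approximates the truth in the reproducing kernel Hilbert space (RKHS) of the prior, using Whitney's extension theorem, a band-limited higher-order kernel and a spectral description of the RKHS. The other estimates the metric entropy of the RKHS ball and converts it into a small ball probability, which requires tracking the bandwidth through the proofs of \citet{kuelbs1993} and \citet{li1999}.

We start instead from the explicit Gaussian marginal likelihood, as \citet{kakade2005} and \citet{seeger2008} do for a truth in the RKHS. To reach a H\"older truth from there, one needs two estimates with the right dependence on the inverse bandwidth $a$. This paper gives a short direct proof of each.
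\begin{itemize}
\item \emph{Approximation.} Averaging over an isotropic complex Gaussian shift leaves every polynomial unchanged, and its output is a superposition of translates of the Gaussian kernel. Applied to the Taylor polynomials of the truth, this one operation gives both the error $a^{-\beta}$ and the cost $a^d$. It treats all $\beta>0$ at once, including at the boundary of the cube.
\item \emph{Complexity.} On a cube of side $1/a$, the exponential series splits the kernel into rank-one terms of geometrically decreasing size. Summing their contributions bounds the log-determinant by a multiple of $\lceil a\rceil^d\log^{1+d}T$, with no eigenvalue estimates and no truncation.
\end{itemize}

Section~\ref{sec:prelim} fixes notation and reviews earlier work. Section~\ref{sec:regret} recalls the aggregation scheme and its regret bounds. Section~\ref{sec:gp} states the GP theorems, and Section~\ref{sec:conclusion} concludes. All proofs are given in full in the appendices. The main theorem needs only Appendix~\ref{app:gp}.

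\section{Preliminaries}\label{sec:prelim}

\subsection{Notation}

We write $[K]=\{1,\dots,K\}$ and $\cX=[0,1]^d$. The Euclidean norm of a real or complex vector is $\|\cdot\|$, and $\phi_\varsigma$ is the $\N(0,\varsigma^2)$ density. For a multi-index $\nu\in\{0,1,\dots\}^d$, the symbols $|\nu|$, $\nu!$, $w^\nu$ and $\partial^\nu$ have their usual meaning. The relation $\lesssim$ is an inequality up to a constant factor, whose dependence is specified in each statement.

\subsection{H\"older functions}

Let $\beta>0$ and $m=\lceil\beta\rceil-1$. A function $f$ belongs to $\cC^\beta(\cX)$, with $\|f\|_{\cC^\beta}\le H$, if its partial derivatives of orders $0,\dots,m$ are continuous and bounded by $H$ on $\cX$, and
\[
|\partial^\nu f(x)-\partial^\nu f(z)|\le H\|x-z\|^{\beta-m}
\qquad(|\nu|=m,\ x,z\in\cX).
\]
We regard the Taylor polynomial at $x\in\cX$,
\[
P_x(w):=\sum_{|\nu|\le m}\frac{\partial^\nu f(x)}{\nu!}(w-x)^\nu,
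\]
as a function of $w\in\bC^d$. Taylor's theorem for $\partial^\nu f$ on the segment from $x$ to $z$ gives
\begin{equation}\label{eq:taylor}
|\partial^\nu(f-P_x)(z)|\lesssim H\|z-x\|^{\beta-|\nu|}
\qquad(|\nu|\le m,\ x,z\in\cX),
\end{equation}
with a constant depending only on $\beta$ and $d$.

\subsection{Further related work}

\paragraph{Information bounds for GP prediction}
The reduction of cumulative log loss to a log-determinant and an RKHS norm is due to \citet{kakade2005} and \citet{seeger2008}. Appendix~\ref{app:single} rederives the case we need. Taylor features of the Gaussian kernel are also standard. \citet{jezequel2019} use them online, expanding around a single point; this takes on the order of $(a^2+\log T)^d$ features, too many for \eqref{eq:target}. Bounds on the effective dimension that scale as $a^d$ were obtained by \citet{avron2017} through Fourier analysis. Expansion on cells of side proportional to $1/a$ appears in the entropy bound of \citet[Lemma~4.5]{van2009}, and localization is familiar in kernel bandits \citep{janz2020,maran2026}. Lemma~\ref{lem:det} is a short implementation of these ideas, and we do not claim its order as new.

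\paragraph{Approximation by Gaussian kernels}
The conclusion of Lemma~\ref{lem:approx} is essentially the squared exponential case of \citet[Lemma~4.3]{van2009}. Other constructions convolve an extension of $f$ with an alternating sum of Gaussians of different widths \citep{eberts2013}, or correct the integrand by derivative terms, order by order \citep{dejonge2010,tang2024}. Ours combines two classical devices. The function $F$ in the proof is a crude almost analytic extension, in the spirit of \citet{hormander1968} and \citet{dynkin1993}. That an imaginary Gaussian shift undoes a real one on polynomials is the identity behind the integral formula for Hermite polynomials. We are not aware of an earlier proof of the lemma by this combination.

\section{Regret bounds for Bayesian expert aggregation}\label{sec:regret}

In the scheme of \citet{jun2026}, expert $k\in[K]$ holds a distribution $q_{t,k}$ over parameters at round $t$, and the learner uses $q_t=\sum_k\omega_{t,k}q_{t,k}$. Given a loss $\ell_t$ and a rate $\gamma>0$, the score $s_{t,k}$ of an expert is its mean-loss $L_t(q_{t,k})$ or its annealed-loss $\Lambda_t(q_{t,k})$, where
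\[
L_t(q)=\E_{\theta\sim q}[\ell_t(\theta)],\qquad
\Lambda_t(q)=-\gamma^{-1}\log\E_{\theta\sim q}[\e^{-\gamma\ell_t(\theta)}].
\]
Scores are assumed finite. Starting from a positive probability vector $\omega_1$, the weights follow
\begin{equation}\label{eq:weights}
\omega_{t+1,k}=(1-\sigma)\frac{\omega_{t,k}\e^{-\gamma s_{t,k}}}{\sum_j\omega_{t,j}\e^{-\gamma s_{t,j}}}+\frac{\sigma}{K},
\qquad \sigma\in[0,1/2].
\end{equation}
For completeness we collect their three regret bounds in one statement. Its proof is the classical telescoping of weights \citep{vovk1998,herbster1998}, which Jun and Ohn also use for the annealed-loss.

\begin{proposition}[Regret bound; both scores]\label{prop:regret}
Let $\cI=\{u,\dots,v\}$, $k\in[K]$ and $\Delta=\gamma^{-1}\{\log(1/\omega_{u,k})+2\sigma|\cI|\}$. Annealed-loss aggregation satisfies
\[
\sum_{t\in\cI}\{\Lambda_t(q_t)-\Lambda_t(q_{t,k})\}\le\Delta.
\]
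If $\ell_t\ge0$, mean-loss aggregation satisfies
\[
\sum_{t\in\cI}\{L_t(q_t)-L_t(q_{t,k})\}
\le\Delta+\gamma\sum_{t\in\cI}\sum_{j=1}^K\omega_{t,j}L_t(q_{t,j})^2.
\]
\end{proposition}

The no-share bound is the case $\sigma=0$, $u=1$. The two fixed-share bounds follow from $\omega_{u,k}\ge\sigma/K$. This is automatic for $u\ge2$; for $u=1$ it is a condition on the initial weights, met by the uniform choice.

\section{Application to online Gaussian processes}\label{sec:gp}

Let the inputs $X_t$ be independent draws from an arbitrary law $P_X$ on $\cX$, and let
\begin{equation}\label{eq:model}
Y_t=f_\star(X_t)+\epsilon_t,\qquad \|f_\star\|_{\cC^\beta}\le H,
\end{equation}
where the errors are independent $\N(0,\varsigma^2)$ variables, independent of the inputs. Put $\cD_t=(X_s,Y_s)_{s\le t}$ and $\p_\star(y|x)=\phi_\varsigma(y-f_\star(x))$. For $a>0$, let $\pi_a$ be the centered GP prior with covariance
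\[
c_a(x,z)=\exp(-a^2\|x-z\|^2).
\]
Expert $k$ has prior $\pi_{a_k}$ and posterior predictive density $\p_{t,k}(y|x,\cD_{t-1})$. Annealed-loss aggregation with log loss, $\gamma=1$, $\sigma=0$ and uniform initial weights predicts with
\begin{equation}\label{eq:aggregate}
\p_t=\sum_{k=1}^K\omega_{t,k}\p_{t,k},\qquad
\omega_{t,k}\propto\prod_{s<t}\p_{s,k}(Y_s|X_s,\cD_{s-1}).
\end{equation}
Its cumulative risk is
\[
R_T:=\sum_{t=1}^T\E\bigl[\KL\bigl(\p_\star(\cdot|X_t),\p_t(\cdot|X_t,\cD_{t-1})\bigr)\bigr],
\]
and $R_{T,k}$ denotes the same sum with $\p_{t,k}$ in place of $\p_t$.

\begin{theorem}[Risk of one GP expert]\label{thm:single}
Under \eqref{eq:model}, for every $a_k>0$ and $T\ge2$,
\[
R_{T,k}\lesssim\lceil a_k\rceil^d\log^{1+d}T+Ta_k^{-2\beta},
\]
with a constant depending only on $\varsigma$, $H$, $\beta$ and $d$.
\end{theorem}

Since $\lceil a\rceil^d\le(2a)^d+Ta^{-2\beta}$ for all $a>0$, this contains the single-expert bound $R_{T,k}/T\lesssim(a_k^d/T+a_k^{-2\beta})\log^{1+d}T$ of Jun and Ohn. Balancing the two terms yields the main theorem.

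\begin{theorem}[Adaptive rate of the aggregate]\label{thm:main}
Let $T\ge2$, $K=\lceil\log_2T\rceil$ and $a_k=2^k$ for $k\in[K]$. For every $\beta>0$, under \eqref{eq:model}, the aggregate \eqref{eq:aggregate} satisfies
\[
\frac{R_T}{T}\lesssim\Bigl(\frac{\log^{1+d}T}{T}\Bigr)^{2\beta/(2\beta+d)}
\lesssim T^{-2\beta/(2\beta+d)}\log^{1+d}T,
\]
with constants depending only on $\varsigma$, $H$, $\beta$ and $d$.
\end{theorem}

The first bound has a smaller power of the logarithm than \eqref{eq:target}. This comes simply from including the logarithm in the balance, and the same power occurs in the prior mass rate of \citet[Theorem~3.1]{van2009}.

\begin{remark}[The constant]
Jun and Ohn list a bound $B\ge\|f_\star\|_\infty$, rather than $H$, among the arguments of their constant. If their statement is read asymptotically for a fixed $f_\star$, Theorem~\ref{thm:main} gives it as written: thanks to the smaller logarithmic power, $R_T/T$ is at most \eqref{eq:target}, with constant one, for all $T\ge T_0(\varsigma,H,\beta,d)$.

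If it is read as a bound for all $T$, then $B$ must be understood to bound the H\"older norm, whatever the predictor. To see this, let $P_X$ be uniform on $2T$ points, and let $f_\star$ interpolate independent uniform signs $\pm B$ there by disjoint smooth bumps of height $B$. In each round, with probability at least $1/2$, the input is new and its sign is independent of the past. The conditional expected KL loss is then at least the Jensen--Shannon divergence $J>0$ between $\N(B,\varsigma^2)$ and $\N(-B,\varsigma^2)$. So for every $T$ some choice of signs has $R_T/T\ge J/2$.
\end{remark}

\begin{remark}[Dependent inputs]
The proof uses only that $X_t\in\cX$ and that $\epsilon_t\sim\N(0,\varsigma^2)$ is independent of $(\cD_{t-1},X_t)$. Both theorems therefore also hold for deterministic inputs and for inputs chosen from the past data.
\end{remark}

\section{Conclusion}\label{sec:conclusion}

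\paragraph{Summary}
The adaptive rate of aggregated GP experts follows from Taylor's theorem, the rotation invariance of a Gaussian vector and two elementary facts about determinants. No result on small ball probabilities, entropy, kernel eigenvalues, function extension or the structure of the RKHS is needed.

\paragraph{Future work}
The approximation step uses the fact that the covariance kernel is itself proportional to a Gaussian density. It would be useful to know which other kernels admit a similar proof, with another rotation-invariant complex shift.

\appendix

\section{Proof for Section~\ref{sec:regret}}

\begin{proof}[Proof of Proposition~\ref{prop:regret}]
Let $M_t=-\gamma^{-1}\log\sum_j\omega_{t,j}\e^{-\gamma s_{t,j}}$. As $1-\sigma\ge\e^{-2\sigma}$, the update \eqref{eq:weights} gives
\[
\log\omega_{t+1,k}-\log\omega_{t,k}\ge\gamma(M_t-s_{t,k})-2\sigma.
\]
Sum over $\cI$ and use $\omega_{v+1,k}\le1$ to get $\sum_{t\in\cI}(M_t-s_{t,k})\le\Delta$. For the annealed-loss, $M_t=\Lambda_t(q_t)$ by linearity of expectation. For the mean-loss, the inequalities $-\log y\ge1-y$ and $1-\e^{-x}\ge x-x^2$ for $x\ge0$ give $M_t\ge L_t(q_t)-\gamma\sum_j\omega_{t,j}s_{t,j}^2$.
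\end{proof}

\section{Proofs for Section~\ref{sec:gp}}\label{app:gp}

Throughout, $\lambda:=\log(\e+T/\varsigma^2)\ge1$.

\subsection{Supporting lemmas}

\subsubsection{Approximation by a complex Gaussian average}

\begin{lemma}\label{lem:approx}
Let $\|f\|_{\cC^\beta}\le H$ and $a>0$. There is a finite signed measure $\mu$ on $\R^d$ such that $h(x):=\int c_a(x,z)\,\mu(\dd z)$ satisfies
\[
\sup_{x\in\cX}|h(x)-f(x)|\lesssim Ha^{-\beta},
\qquad \int h\,\dd\mu\lesssim H^2a^d,
\]
with constants depending only on $\beta$ and $d$.
\end{lemma}

\begin{proof}
For $w\in\bC^d$, let $w'$ be the point of $\cX$ nearest to $w$. Define
\[
F(w):=\begin{cases}\re P_{w'}(w),&\|w-w'\|\le1,\\ 0,&\text{otherwise.}\end{cases}
\]
Then $|F|\lesssim H$, and $F(w)=0$ unless $\re w\in[-1,2]^d$. We claim that
\begin{equation}\label{eq:close}
|F(w)-\re P_x(w)|\lesssim H\|w-x\|^\beta\qquad(x\in\cX,\ w\in\bC^d).
\end{equation}
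Put $r=\|w-x\|$, so that $\|w-w'\|\le r$ and $\|w'-x\|\le2r$. If $\|w-w'\|>1$, then $F(w)=0$ and $r>1$, so $|P_x(w)|\lesssim Hr^m\le Hr^\beta$. Otherwise, expanding the polynomial $P_x$ around $w'$ gives
\[
P_{w'}(w)-P_x(w)=\sum_{|\nu|\le m}\frac{\partial^\nu(f-P_x)(w')}{\nu!}(w-w')^\nu,
\]
and by \eqref{eq:taylor} each term has modulus $\lesssim Hr^{\beta-|\nu|}r^{|\nu|}$. This proves \eqref{eq:close}.

Let $U,V\in\R^d$ be independent, each with density $\kappa\,\e^{-a^2\|u\|^2}$, where $\kappa=\pi^{-d/2}a^d$. Put $\zeta=U+\ii V$ and
\[
\mu(\dd z):=\kappa\,\E[F(z+\ii V)]\,\dd z,
\qquad\text{so that}\qquad h(x)=\E[F(x+\zeta)].
\]
Since $|h|\lesssim H$ and $\mu$ has total variation $\lesssim3^d\kappa H$, we have $\int h\,\dd\mu\lesssim H^2a^d$.

For every real $\vartheta$, the vector $\e^{\ii\vartheta}\zeta$ has the same law as $\zeta$. Hence $\E[\zeta^\nu]=0$ for $\nu\ne0$, and so $\E[P_x(x+\zeta)]=f(x)$ for $x\in\cX$. By \eqref{eq:close},
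\[
|h(x)-f(x)|=\bigl|\E[F(x+\zeta)-\re P_x(x+\zeta)]\bigr|
\lesssim H\,\E\|\zeta\|^\beta\lesssim Ha^{-\beta}.\qedhere
\]
\end{proof}

\subsubsection{Determinant of the kernel matrix}

We use two facts about positive definite matrices. First, the determinant is at most the product of the determinants of the diagonal blocks. This is Fischer's inequality; it holds because a Schur complement is dominated by the corresponding diagonal block. Second, if $A\succeq I$, then
\begin{equation}\label{eq:rankone}
\det(A+gg^\top)=(1+g^\top A^{-1}g)\det A\le(1+\|g\|^2)\det A.
\end{equation}

\begin{lemma}\label{lem:det}
For all $a>0$ and $x_1,\dots,x_T\in\cX$, the matrix $G=(c_a(x_s,x_t))_{s,t\le T}$ satisfies
\[
\log\det(I+\varsigma^{-2}G)\le\e\,(2\lceil a\rceil)^d\lambda^{1+d}.
\]
\end{lemma}

\begin{proof}
Partition $\cX$ into $\lceil a\rceil^d$ cubes of side at most $1/a$. By Fischer's inequality, it suffices to prove the bound $\e\,2^d\lambda^{1+d}$ for the block $G_Q$ formed by the points in one cube $Q$.

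Let $z$ be the center of $Q$. For $x_t\in Q$, put $\xi_t=a(x_t-z)\in[-1/2,1/2]^d$. Expanding the last factor of
$c_a(x_s,x_t)=\e^{-\|\xi_s\|^2}\e^{-\|\xi_t\|^2}\e^{2\xi_s^\top\xi_t}$ gives
\[
G_Q=\sum_\nu g_\nu g_\nu^\top,\qquad
(g_\nu)_t=\e^{-\|\xi_t\|^2}\frac{(\sqrt2\,\xi_t)^\nu}{\sqrt{\nu!}},
\qquad \|g_\nu\|^2\le T2^{-|\nu|}.
\]
Add these terms one at a time, apply \eqref{eq:rankone}, and pass to the limit. Since $\log(1+y)\le\lambda\log(1+y^{1/\lambda})\le\lambda y^{1/\lambda}$ for $y\ge0$, we obtain
\[
\log\det(I+\varsigma^{-2}G_Q)
\le\sum_\nu\log\bigl(1+T\varsigma^{-2}2^{-|\nu|}\bigr)
\le\frac{\lambda\,(T/\varsigma^2)^{1/\lambda}}{(1-2^{-1/\lambda})^d}
\le\e\lambda(2\lambda)^d.
\]
The last step uses $T/\varsigma^2\le\e^\lambda$ and $1-2^{-y}\ge y/2$ on $[0,1]$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:single}}\label{app:single}

\begin{proof}
Write $a=a_k$, $\bY=(Y_t)_{t\le T}$, $G=(c_a(X_s,X_t))_{s,t\le T}$ and $\Sigma=G+\varsigma^2I$.

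\medskip\noindent\textbf{Step 1: Marginal likelihood.}
By Bayes' rule,
\[
\prod_{t=1}^T\p_{t,k}(Y_t|X_t,\cD_{t-1})=\int\prod_{t=1}^T\phi_\varsigma(Y_t-f(X_t))\,\pi_a(\dd f),
\]
which is the $\N(0,\Sigma)$ density at $\bY$. The $t$th KL divergence in $R_{T,k}$ is the conditional mean of the $t$th log-likelihood ratio given $(\cD_{t-1},X_t)$. Therefore
\begin{equation}\label{eq:risk}
2R_{T,k}=2\,\E\log\prod_{t=1}^T\frac{\p_\star(Y_t|X_t)}{\p_{t,k}(Y_t|X_t,\cD_{t-1})}
=\E\bigl[\log\det(I+\varsigma^{-2}G)+\bY^\top\Sigma^{-1}\bY\bigr]-T.
\end{equation}

\noindent\textbf{Step 2: Quadratic form.}
Take $\mu$ and $h$ from Lemma~\ref{lem:approx} with $f=f_\star$, and set $\bh=(h(X_t))_{t\le T}$ and $v=\Sigma^{-1}\bY$. For any finite signed measure $\eta$ on $\R^d$,
\[
\iint c_a\,\dd\eta\,\dd\eta
=\E_{Z\sim\N(0,2a^2I)}\Bigl|\int\e^{\ii Z^\top x}\,\eta(\dd x)\Bigr|^2\ge0.
\]
The choice $\eta=\mu-\sum_tv_t\delta_{X_t}$ gives $2v^\top\bh-v^\top Gv\le\int h\,\dd\mu$. Hence, completing the square in the second bracket,
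\[
\bY^\top\Sigma^{-1}\bY
=\bigl[2v^\top\bh-v^\top Gv\bigr]+\bigl[2v^\top(\bY-\bh)-\varsigma^2\|v\|^2\bigr]
\le\int h\,\dd\mu+\frac{\|\bY-\bh\|^2}{\varsigma^2}.
\]
The function $h$ is deterministic, so $\E\|\bY-\bh\|^2\le T\varsigma^2+T\sup_\cX|h-f_\star|^2$. Substituting in \eqref{eq:risk} and applying the two lemmas, we get
\[
R_{T,k}\lesssim\lceil a\rceil^d\lambda^{1+d}+H^2a^d+\varsigma^{-2}H^2Ta^{-2\beta}.
\]
The theorem follows because $1\le\lambda\lesssim\log T$ for $T\ge2$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

\begin{proof}
The normalizing constants of the weights in \eqref{eq:aggregate} telescope, so
\[
\prod_{t=1}^T\p_t(Y_t|X_t,\cD_{t-1})=\frac1K\sum_{k=1}^K\prod_{t=1}^T\p_{t,k}(Y_t|X_t,\cD_{t-1}).
\]
Keep a single term and write the risks as expected log-likelihood ratios, as in \eqref{eq:risk}. This gives $R_T\le R_{T,k}+\log K$ for every $k$.

Let $b=(T/\lambda^{1+d})^{1/(2\beta+d)}$, so that $b^d\lambda^{1+d}=Tb^{-2\beta}$ and $1\lesssim b\le T\le a_K$. The smallest grid point $a_k\ge b$ satisfies $a_k\le2\max\{1,b\}\lesssim b$. Also $\log K\lesssim\lambda\lesssim b^d\lambda^{1+d}$. Since $\lambda$ and $\log T$ are comparable for $T\ge2$, Theorem~\ref{thm:single} yields
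\[
\frac{R_T}{T}\lesssim\frac{b^d\lambda^{1+d}}{T}+b^{-2\beta}=2b^{-2\beta}
\lesssim\Bigl(\frac{\log^{1+d}T}{T}\Bigr)^{2\beta/(2\beta+d)}.
\]
The second inequality of the theorem holds because $2\beta/(2\beta+d)<1$ and $\log T\ge\log2$.
\end{proof}

\end{document}
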